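# The Price of a Weak Loss Norm in Infinite-Dimensional Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a diffusion model on a function space requires a norm for the score matching loss. The denoising objective can diverge in the Cameron–Martin norm of the noise, so a weaker norm is often used. We determine what a small loss in such a norm guarantees, for the best possible sampler. Suppose that the density of the data with respect to the noise is bounded above and below, and that the loss is at most $\varepsilon^2$. Then the minimax Wasserstein error is of order $\varepsilon$ for the Cameron–Martin norm and of order $1/\log(1/\varepsilon)$ for *every* strictly weaker norm that dominates the ambient one. A single formula, sharp up to dimension-independent constants, covers both cases and all finite discretizations. Under a weak loss, the error of the reverse SDE need not tend to zero at all. For data on a Cameron–Martin ball we find the minimax error for all power-law noise spectra. With Brownian bridge noise and the $L^2$ loss, it is of order $\log\log(1/\varepsilon)/\log(1/\varepsilon)$.

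## 1 Introduction

Diffusion models are increasingly used to generate functions, such as physical fields or the unknowns of Bayesian inverse problems. Guarantees for these models should survive refinement of the discretization. Pidstrigach et al. (2024) therefore constructed the forward and reverse SDEs on a Hilbert space $H$ and proved a Wasserstein bound in which no dimension appears.

Their bound is linear in the score error, which may be measured in a norm as weak as that of $H$. It assumes that the score is Lipschitz on $H$. We ask how much of the bound can be kept without control of that Lipschitz constant, if any sampling algorithm is allowed.

### 1.1 The Challenge of Choosing the Loss Norm

Three spaces enter the algorithm. The noise $\mathcal N(0,C)$ has a Cameron–Martin space $U$. The score is trained in the norm of a space $K$. Samples are compared with the data in $H$. In the usual finite-dimensional theory the three norms coincide. In infinite dimensions they cannot, because $U$ does not support the noise.

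Pidstrigach et al. (2024) treat two kinds of data: measures on a ball of $U$ (their Theorem 12) and measures with a density with respect to a Gaussian (their Theorem 13). They show that the denoising objective is finite when $K$ supports both data and noise, and their design IDDM2 uses such a $K$. Their Theorem 14 bounds the effect of a loss $\varepsilon^2$ by a multiple of $\varepsilon\exp(L^2T/4)$, where $L$ is the Lipschitz constant of the score on $H$.

A weak norm barely penalizes errors in the high-frequency components of the score. This looks harmless, since those frequencies contribute equally little to the distance in $H$. However, the low-frequency components of the score take the high frequencies as input. It is therefore unclear whether an accurate low-frequency score determines the low-frequency distribution of the data, even in principle.

### 1.2 Contributions

We show that it does, but only with logarithmic stability. Let
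$$\kappa=\inf_{u\in U\setminus\{0\}}\frac{\|u\|_K}{\|u\|_U},\qquad \lambda=\max(\varepsilon,\kappa),\qquad \ell=\log(e/\lambda). \tag{1}$$

For densities bounded above and below, Theorem 3 shows that the minimax error over all samplers is of order
$$\frac{\varepsilon}{\lambda\,\ell}.$$
The constants do not depend on the dimension, on $C$ or on $K$. In particular, all loss norms with $\kappa=0$ are equally bad: certifying accuracy $\delta$ requires a loss of size $\exp(-\Theta(1/\delta))$.

Proposition 5 shows that the reverse SDE can have error of order $\varepsilon/\lambda$, even with exact initialization and no time discretization. It is thus suboptimal by at least the factor $\ell$, and inconsistent when $\kappa=0$.

Theorem 6 treats measures on a ball of $U$. There the answer depends on the spectrum of $C$, and the Brownian spectrum is critical.

### 1.3 Related Work

Wasserstein bounds under Lipschitz assumptions were developed further by Hagemann et al. (2023) and Pieper-Sethmacher and Paulin (2026). For $K=U$, Girsanov's theorem controls the effect of score error without such assumptions; see Chen et al. (2023) and, on Hilbert spaces, Greco (2025). We know of no earlier minimax bound for $K\neq U$.

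The closest lower bounds that apply to all samplers concern isotropic noise and the Euclidean loss. Giapitzakis et al. (2026) show that the score error can be amplified by the square root of the logarithm of a Poincaré constant. The preprint arXiv:2612.27482 shows that a factor logarithmic in the dimension is unavoidable in the squared error. Under a weak Sobolev loss we find amplification polynomial in the dimension, and in the limit no Hölder bound survives. Zhou (2026) shows that a small score error can make the moments of an Euler scheme diverge. Our obstruction involves no discretization.

Several ideas in the proofs are classical.

- Our lower bounds exploit the blindness of scores to the weights of separated components (Wenliang and Kanagawa, 2020; Koehler et al., 2023). Using all noise levels normally cures this (Dennehy et al., 2026). In our examples it persists at every noise level.
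- Logarithmic stability by analytic continuation, and its optimality by oscillating examples, are familiar from ill-posed problems (John, 1960; Mandache, 2001).
- Theorem 6 uses moment matching (Lepski et al., 1999; Kong and Valiant, 2017), smoothing of Jackson type (Newman and Shapiro, 1964), and secret sharing from codes (Massey, 1993; Bogdanov et al., 2016).

### 1.4 A Primer on the Tools

**Coordinates.** Let $H$ be a separable Hilbert space of dimension at least two. Let $C$ be an injective trace-class covariance with eigenvectors $e_i$ and eigenvalues $1=c_1\ge c_2\ge\cdots$. Put $\gamma=\mathcal N(0,C)$ and $u_i=\sqrt{c_i}\,e_i$, and write $x=\sum_i x_iu_i$. The $x_i$ are independent standard normals under $\gamma$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $U$, so that
$$|x|^2=\sum_i x_i^2,\qquad \|x\|_H^2=\sum_i c_ix_i^2 .$$
Gradients are $\nabla=\sum_i u_i\partial_{x_i}$, and $\|\cdot\|_2$ is the norm of $L^2(\gamma)$. The distances $\mathcal W_1\le\mathcal W_2$ use the norm of $H$.

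**The Ornstein–Uhlenbeck semigroup.** Let $r_t=e^{-t/2}$, $\sigma_t^2=1-e^{-t}$, and
$$f_t(x)=P_tf(x)=\mathbb E f(r_tx+\sigma_t\xi),\qquad \xi\sim\gamma .$$
The generator is $\mathcal L/2$, where $\mathcal L=\Delta-x\cdot\nabla$. Hermite polynomials of degree $j$ are eigenfunctions of $\mathcal L$ with eigenvalue $-j$. This gives the Poincaré inequality $\operatorname{Var}_\gamma f\le\int|\nabla f|^2d\gamma$ (Bogachev, 1998).

**The two-constants theorem.** Let $G$ be holomorphic on a disc, with $|G|\le B$ there and $|G|\le B\delta$ on a segment $I$, where $\delta\le1$. Then $|G(\zeta)|\le B\delta^{w(\zeta)}$, where $w$ is the harmonic measure of $I$ in the slit disc (Ransford, 1995, Section 4.3). Testing against unit vectors extends this to Hilbert-valued $G$. For the unit disc and $I=[e^{-\theta},1)$ with $0<\theta\le1/2$,
$$w(0)=\tfrac2\pi\arcsin\tanh(\theta/2)\ge\theta/4; \tag{2}$$
see Ahlfors (1973, Chapter 3) for the equality.

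**A transport inequality.** In finite dimensions, let $f,g$ be probability densities with respect to $\gamma$, with values in $[1/M,M]$. Suppose that $\int\langle\nabla\psi,V\rangle\, d\gamma=\int\psi(f-g)\,d\gamma$ for all test functions $\psi$. Then
$$\mathcal W_2(f\gamma,g\gamma)^2\le M\int\|V\|_H^2\,d\gamma. \tag{3}$$
This is the Benamou–Brenier inequality along the linear interpolation of the densities (Ambrosio et al., 2008, Theorem 8.3.1; compare Peyre, 2018).

## 2 The Minimax Sampling Error

### 2.1 Score and Training Loss

For a data measure $\mu$, the forward process is $dX_t=-\frac12X_t\,dt+dW^U_t$ with $X_0\sim\mu$, where $W^U$ is a $C$-Wiener process. Following Pidstrigach et al. (2024), its score is
$$s_\mu(t,x)=-\sigma_t^{-2}\big(x-r_t\,\mathbb E[X_0\mid X_t=x]\big).$$
Let $\mu=f\gamma$ with $f$ bounded above and below. Reversibility and the identity $\nabla f_t(x)=(r_t/\sigma_t)\,\mathbb E[\xi f(r_tx+\sigma_t\xi)]$ give
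$$s_\mu(t,x)=-x+\nabla\log f_t(x). \tag{4}$$

Fix a Hilbert space $K$ with $U\subset K\subset H$ and $\|x\|_H\le\|x\|_K\le|x|$, and set $\|x\|_K=\infty$ outside $K$. The number $\kappa\in[0,1]$ in (1) vanishes exactly when the loss norm is strictly weaker than the Cameron–Martin norm. Fix $T\in[1,\infty]$. For measurable $\tilde s$, let
$$\mathrm{Loss}_\mu(\tilde s)=\int_0^T\mathbb E\,\|s_\mu(t,X_t)-\tilde s(t,X_t)\|_K^2\,dt .$$

### 2.2 Samplers and Confusable Measures

**Definition 1.** A *sampler* is any map $\mathcal A$ from score models $\tilde s$ to probability measures on $H$. The *minimax error* on a class $\mathcal P$ is
$$\mathcal E(\varepsilon,\mathcal P)=\inf_{\mathcal A}\ \sup\big\{\mathcal W_2(\mathcal A(\tilde s),\mu):\ \mu\in\mathcal P,\ \mathrm{Loss}_\mu(\tilde s)\le\varepsilon^2\big\}.$$
Two measures are *$\varepsilon$-confusable* if a single $\tilde s$ has loss at most $\varepsilon^2$ for both.

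A sampler may evaluate $\tilde s$ everywhere and has unlimited computing power.

**Lemma 2.** *Let $\omega$ be the supremum of $\mathcal W_2(\mu,\nu)$ over $\varepsilon$-confusable pairs in $\mathcal P$. Then $\omega/2\le\mathcal E(\varepsilon,\mathcal P)\le\omega$.*

**Proof.** On a common score model for $\mu$ and $\nu$, the output is at distance at least $\mathcal W_2(\mu,\nu)/2$ from one of them. Conversely, let $\mathcal A(\tilde s)$ be any member of $\mathcal P$ for which $\tilde s$ has loss at most $\varepsilon^2$. ∎

## 3 Measures with a Density with Respect to the Noise

For $M>1$, let $\mathcal G_M$ be the set of probability measures $f\gamma$ with $1/M\le f\le M$. These are the posteriors with prior $\gamma$ and bounded log-likelihood, and the noise is matched to the prior as in IDDM2. Here and in Appendices A and B, constants in $\lesssim$ and $\asymp$ depend only on $M$.

### 3.1 The Optimal Error

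**Theorem 3.** *For all $\varepsilon\in(0,1]$,*
$$\mathcal E(\varepsilon,\mathcal G_M)\asymp\frac{\varepsilon}{\lambda\log(e/\lambda)},\qquad\lambda=\max(\varepsilon,\kappa).$$
*Moreover, there are $\mu,\nu\in\mathcal G_M$, with smooth densities depending on two coordinates, such that $\mathcal W_1(\mu,\nu)\gtrsim\varepsilon/(\lambda\ell)$ and*
$$\|s_\mu(t,x)-s_\nu(t,x)\|_K\le\varepsilon e^{-t/2}\quad\text{for all }t>0,\ x\in H. \tag{5}$$

**Proof (Sketch).** For the lower bound, let $y=x_1$ and let $z$ be a coordinate that the loss barely sees. We let the density oscillate in $y$ at frequency $k$ where $z\in[1,2]$, and we reweight the region $z\in[-2,-1]$. The $y$-component of the score notices the reweighting only if the noise mixes the two regions without erasing the oscillation. These requirements cost factors $e^{-1/(2\sigma_t^2)}$ and $e^{-k^2\sigma_t^2/2}$, whose product never exceeds $e^{-k}$. Yet the $y$-marginal moves by order $1/k$.

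For the upper bound, split $x=(y,z)$ into low and high frequencies. The loss controls the conditional law of $y$ given $z$ at each noise level. From these conditional laws we build a bounded holomorphic function on the unit disc. Its value at $0$ is the difference of the two $y$-marginals. Its Hermite components of degree at most $n$ are exponentially small on a slit of length about $\ell/n$. By (2), this determines the marginal up to degree about $\ell^2$, which corresponds to spatial resolution $1/\ell$.

Appendices A.1 and B give the complete proofs. ∎

By (5), the lower bound also holds for a loss averaged over any time grid, and for a loss that is uniform in $x$.

**Remark 4.** The two measures satisfy the hypotheses of Theorem 13 of Pidstrigach et al. (2024). They do not contradict Theorem 14 there, because their Lipschitz constants on $H$ grow as $\lambda\to0$. Regularity along $U$ is no substitute. Appendix A.1 also gives the lower bound $\varepsilon/(\lambda\ell^3)$ for measures such that $\nabla\log f_t$ is $\frac12$-Lipschitz along $U$ for every $t\ge0$. These measures are strongly log-concave.

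### 3.2 The Reverse SDE Is Not Optimal

**Proposition 5.** *Let $T<\infty$ and $\varepsilon\in(0,1]$. There are $\nu\in\mathcal G_M$ and a model $\tilde s$, globally Lipschitz in $x$, with $\mathrm{Loss}_\nu(\tilde s)\le\varepsilon^2$ and the following property. The solution of*
$$dY_t=\tfrac12Y_t\,dt+\tilde s(T-t,Y_t)\,dt+dW_t^U,$$
*started from the exact law of $X_T$, satisfies $\mathcal W_1(\operatorname{Law}(Y_T),\nu)\gtrsim\varepsilon/\lambda$.*

**Proof (Sketch).** We perturb only the $z$-component of the drift, which costs little loss. The exact $y$-component then transfers the error to $y$. See Appendix A.2. ∎

## 4 Measures on a Cameron–Martin Ball

Let $\mathcal B$ be the set of all probability measures on the unit ball of $U$. It includes measures on manifolds, for which no Poincaré inequality is available.

**Theorem 6.** *Let $\kappa=0$ and $\varepsilon\in(0,1]$, so that $\ell=\log(e/\varepsilon)$. With absolute constants,*
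$$\frac1\ell\max_{d\le\ell}d\sqrt{c_d}\ \lesssim\ \mathcal E(\varepsilon,\mathcal B)\ \lesssim\ \frac1\ell\sum_{i\le\ell}\sqrt{c_i}. \tag{6}$$
*If $c_i\asymp i^{-2\beta}$, the upper bound is attained up to constants depending on $C$:*
$$\mathcal E(\varepsilon,\mathcal B)\asymp\begin{cases}\ell^{-\beta},&1/2<\beta<1,\\ \ell^{-1}\log(e\ell),&\beta=1,\\ \ell^{-1},&\beta>1.\end{cases}$$

**Proof (Sketch).** For the lower bound, take two separated measures that share their moments up to degree $k\asymp\ell$. Shift them in opposite directions along a vector that the loss barely sees. At high noise, the equal moments make their low-frequency scores agree. At low noise, the shift tells the score model which measure it faces. Thus the score of their mixture has small loss for both. For $\beta=1$, we combine such pairs across dyadic frequency bands with an error-correcting code.

For the upper bound, a weighted average of the score difference is an entire function of the signal-to-noise ratio. At ratio zero it is the Wronskian of the two Laplace transforms. Two analytic continuations show that the characteristic functions nearly agree up to frequency of order $\ell$. Smoothing with a band-limited kernel adapted to $C$ gives (6).

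Appendix C gives the complete proof. ∎

## 5 Implications for Implementation

### 5.1 Guidance on the Loss Norm

**The cost at finite resolution.** In the Sobolev scale of Pidstrigach et al. (2024, Section 7.1), the spaces $H,K,U$ have indices $\alpha_{\rm dist}\le\alpha_{\rm loss}\le\alpha_{\rm noise}$. Put $\alpha=\alpha_{\rm noise}-\alpha_{\rm loss}$. With $D$ modes we have $\kappa=D^{-\alpha}$. For $\varepsilon\le\kappa$, Theorem 3 gives a minimax error of order
$$\frac{\varepsilon D^{\alpha}}{1+\alpha\log D}.$$
A resolution-independent linear guarantee on $\mathcal G_M$ therefore holds exactly when $\alpha_{\rm loss}=\alpha_{\rm noise}$.

**The Cameron–Martin loss is available on $\mathcal G_M$.** The denoising objective diverges only through an additive constant. Write $\tilde s(t,x)=-x+b(x)$ with $\int|b|^2d\gamma<\infty$, and let $\xi'=(X_0-r_tX_t)/\sigma_t$. If $X_0\sim\gamma$, then $\xi'\sim\gamma$ is independent of $X_t$. Hence $\mathbb E\langle b(X_t),\xi'\rangle^2\le M\int|b|^2d\gamma$ for data in $\mathcal G_M$. Expanding the square as in Vincent (2011), the objective
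$$\mathbb E\big[\,|b(X_t)|^2-2(r_t/\sigma_t)\langle b(X_t),\xi'\rangle\,\big]$$
is finite and differs from the score matching loss in $U$ at time $t$ by a finite constant.

### 5.2 Limitations

These are worst-case statements about what the loss certifies. A particular network may do better, and so may a method that also reads the training data when sampling. We do not give an efficient implementation of the sampler in Lemma 2. For general spectra, the two sides of (6) can differ by a factor of at most $1+\log\ell$, and we have closed this gap only for power laws.

## 6 Summary

We have computed the best Wasserstein guarantee that a score matching loss can provide for bounded densities with respect to the noise, and for Cameron–Martin balls with power-law spectra. A loss in a weak norm still identifies the data measure, but only at a logarithmic rate. The reverse SDE does not achieve even that rate. A polynomial, dimension-independent guarantee requires either the Cameron–Martin loss or further assumptions, such as a Lipschitz bound on $H$.

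## Appendix A. Lower Bounds for Section 3

### A.1 Proof of the Lower Bound in Theorem 3

**Step 1: A direction that the loss barely sees.** There is a finite combination $v$ of $u_2,u_3,\dots$ with $|v|=1$ and $\|v\|_K\le5\lambda$. If $\lambda\ge1/4$, take $v=u_2$. Otherwise, by density, choose a finite combination $w$ of the $u_i$ with $|w|=1$ and $\|w\|_K\le2\lambda$. Then $|w_1|\le\|w\|_H\le2\lambda\le1/2$, and $v=(w-w_1u_1)/\sqrt{1-w_1^2}$ works.

Put $y=x_1$ and $z=\langle v,x\rangle$. These are continuous on $H$ and are independent standard normals under $\gamma$.

**Step 2: The measures.** Fix a nonzero smooth $\varphi:\mathbb R\to[0,1]$ supported in $[1,2]$. Let $\chi(z)=\varphi(-z)$ and $p=\int\varphi(z)\,d\gamma>0$. Fix $a\in(0,1/4]$ with $(1+a)/(1-a)\le M$. For $0<\eta\le a$, set
$$k=2\ell,\qquad b=\frac{a\,\varepsilon/\lambda}{1+10\|\varphi'\|_\infty},\qquad g=1+\eta\sin(ky)\varphi(z),\qquad f=\frac{g+b\chi(z)}{1+bp}.$$
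Then $\mu=f\gamma$ and $\nu=g\gamma$ belong to $\mathcal G_M$.

**Step 3: The scores are close.** We have
$$g_t=1+\eta e^{-k^2\sigma_t^2/2}\sin(kr_ty)\varphi_t(z)\ge3/4 .$$
By (4), $s_\mu-s_\nu=\nabla\log(1+b\chi_t/g_t)$.

The Gaussian tail bound gives $\varphi_t(z)\le e^{-1/(2\sigma_t^2)}$ for $z\le0$, and the same bound for $\chi_t(z)$ for $z\ge0$. Hence $\varphi_t\chi_t\le e^{-1/(2\sigma_t^2)}$ everywhere, and
$$|\partial_y(\chi_t/g_t)|\le r_tk\exp\Big(-\frac{k^2\sigma_t^2}2-\frac1{2\sigma_t^2}\Big)\le r_tke^{-k}\le r_te^{-k/2}\le r_t\lambda .$$
Also $|\partial_z(\chi_t/g_t)|\le2r_t\|\varphi'\|_\infty$. Since $\|u_1\|_K=1$ and $\|v\|_K\le5\lambda$,
$$\|s_\mu-s_\nu\|_K\le b\,r_t\lambda\,(1+10\|\varphi'\|_\infty)\le\varepsilon r_t .$$
This is (5). The model $\tilde s=s_\nu$ shows that $\mu$ and $\nu$ are $\varepsilon$-confusable.

**Step 4: The measures are far apart.** The function $\sin(ky)/k$ is $1$-Lipschitz on $H$. Therefore
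$$\mathcal W_1(\mu,\nu)\ge\frac1k\int\sin(ky)(g-f)\,d\gamma=\frac{\eta p}{k}\cdot\frac{1-e^{-2k^2}}2\cdot\frac{bp}{1+bp}\gtrsim\frac{\eta\,\varepsilon}{\lambda\ell}.$$
Take $\eta=a$ and apply Lemma 2.

For Remark 4, take $\eta=a/k^2$. The first and second derivatives of $f$ and $g$ in $(y,z)$ are then $O(a)$, and $P_t$ preserves these bounds. For small $a$, the Hessians of $\log f_t$ and $\log g_t$ have norm at most $1/2$. ∎

### A.2 Proof of Proposition 5

Take $v,y,z,\varphi,a$ as above, and let $\nu=g\gamma$ with $g=1+a\sin(y)\varphi(z)$. Define
$$\psi(t,\cdot)=P_t(g\sin y)/g_t .$$
This is a smooth function of $(t,y,z)$ with bounded spatial derivatives. It satisfies $\psi(0,\cdot)=\sin y$ and
$$\partial_t\psi=\tfrac12\mathcal L\psi+\langle\nabla\log g_t,\nabla\psi\rangle ,$$
which is the Kolmogorov equation of the exact reverse SDE.

For $b>0$, let $\tilde s=s_\nu+b\,\mathbf 1_{t\le1}(\partial_z\psi)\,v$. This model is globally Lipschitz, and its loss is $\lesssim b^2\lambda^2$. Itô's formula for $\psi(T-t,Y_t)$ gives
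$$\mathbb E\sin y(Y_T)-\int\sin y\,d\nu=b\,I(b),\qquad I(b)=\int_0^1\mathbb E\,(\partial_z\psi(t,Y_{T-t}))^2\,dt .$$

At $y=0$ we have $\psi=\frac a2(1-e^{-2\sigma_t^2})\varphi_t(z)$, which is not constant in $z$. Thus $I(0)$ is a positive constant depending only on $M$. By Girsanov's theorem and Pinsker's inequality, the path laws with parameters $b$ and $0$ are within $O(b)$ in total variation. Hence $I(b)\ge I(0)/2$ for small $b$. Taking $b$ to be a small multiple of $\varepsilon/\lambda$ proves the claim. ∎

## Appendix B. Proof of the Upper Bound in Theorem 3

Let $\mu=f\gamma$ and $\nu=g\gamma$ in $\mathcal G_M$ be $\varepsilon$-confusable. Put $q_t=f_t/g_t$ and $A=\varepsilon/\lambda$. By Lemma 2, it suffices to show that $\mathcal W_2(\mu,\nu)\lesssim A/\ell$.

The functions $f_t,g_t$ take values in $[1/M,M]$, and $\nabla q_t=q_t(s_\mu-s_\nu)$. The triangle inequality therefore gives
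$$\int_0^1\!\!\int\|\nabla q_t\|_K^2\,d\gamma\,dt\lesssim\varepsilon^2. \tag{7}$$

**Step 1: An a priori bound.** For $t>0$, the functions $f_t,g_t$ lie in the domain of $\mathcal L$. As $q_t$ and $q_t^2$ are Lipschitz functions of $(f_t,g_t)$, we may integrate by parts:
$$\frac d{dt}\int\frac{f_t^2}{g_t}\,d\gamma=\int\big(q_t\mathcal Lf_t-\tfrac12q_t^2\mathcal Lg_t\big)\,d\gamma=-\int g_t|\nabla q_t|^2\,d\gamma .$$
The Poincaré inequality gives
$$\int\frac{f_t^2}{g_t}\,d\gamma-1=\operatorname{Var}_{g_t\gamma}(q_t)\le M\int|\nabla q_t|^2\,d\gamma .$$
Integrate the first identity from $0$ to $t$, insert this bound, and average over $t\in[0,1]$:
$$\int\frac{(f-g)^2}g\,d\gamma\le2M\int_0^1\!\!\int|\nabla q_t|^2\,d\gamma\,dt .$$
If $\kappa>0$, the right side is $\lesssim\varepsilon^2/\kappa^2$ by (7). Since also $\|f-g\|_2\le M$, in all cases
$$\|f-g\|_2\lesssim A. \tag{8}$$

**Step 2: Conditional laws.** Let $d\ge1$ be the number of indices with $c_i\ge\lambda$. Write $y=(x_1,\dots,x_d)$ and let $z$ denote the remaining coordinates, if any. Then $|\nabla_yq_t|^2\le\lambda^{-1}\|\nabla q_t\|_K^2$.

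A bar denotes integration over $y$. Set
$$D_t=f_t\bar g_t-g_t\bar f_t=\int g_t(y,z)\,g_t(y',z)\,\big(q_t(y,z)-q_t(y',z)\big)\,\gamma(dy').$$
The Poincaré inequality in $y$ gives $\|D_t\|_2^2\le2M^4\int|\nabla_yq_t|^2d\gamma$. By (7),
$$\int_0^1\|D_t\|_2^2\,dt\lesssim\varepsilon^2/\lambda=A^2\lambda. \tag{9}$$

**Step 3: A holomorphic function.** Expand $f=\sum_\alpha f^\alpha(y)H_\alpha(z)$ in orthonormal Hermite polynomials of $z$, and likewise $g$. For complex $|\zeta|\le1$, define the function of $y$
$$F(\zeta)=\sum_\alpha\zeta^{|\alpha|}\big(\bar g^\alpha f^\alpha-\bar f^\alpha g^\alpha\big).$$
Each bracket equals $\bar g^\alpha(f^\alpha-g^\alpha)-(\bar f^\alpha-\bar g^\alpha)g^\alpha$. By Cauchy–Schwarz and (8), the norms of the brackets sum to at most $2\|g\|_2\|f-g\|_2\lesssim A$. Thus $F$ is holomorphic in the unit disc, and $\|F(\zeta)\|_2\lesssim A$.

Since $\bar f^0=\bar g^0=1$, the value $h:=F(0)=f^0-g^0$ is the difference of the $y$-marginal densities. Orthogonality of the $H_\alpha$ gives
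$$\int D_t(\cdot,z)\,\gamma(dz)=P_t\big[F(e^{-t})\big].$$
For real $n>0$, let $Q_n$ project onto polynomials in $y$ of degree at most $n$. The last identity implies
$$\|Q_nF(e^{-t})\|_2\le e^{nt/2}\|D_t\|_2. \tag{10}$$

**Step 4: Continuation to the origin.** Let $\ell/2\le n\le\ell^2$ and $\theta=\ell/(4n)$, so that $1/(4\ell)\le\theta\le1/2$. Put
$$G(\zeta)=\frac1\theta\int_0^\theta Q_nF(\zeta e^{-t})\,dt .$$
Then $G$ is holomorphic, $\|G\|_2\lesssim A$, and $G(0)=Q_nh$. For $\zeta\in[e^{-\theta},1)$, equations (9) and (10) give
$$\|G(\zeta)\|_2\le\frac{e^{n\theta}}\theta\int_0^{2\theta}\|D_t\|_2\,dt\lesssim e^{\ell/4}\,\theta^{-1/2}A\lambda^{1/2}\lesssim A\sqrt\ell\,e^{-\ell/4}\lesssim Ae^{-\ell/8}.$$
The two-constants theorem and (2) yield
$$\|Q_nh\|_2\lesssim Ae^{-\ell\theta/32}=A\exp\Big(-\frac{\ell^2}{128\,n}\Big). \tag{11}$$

Let $h_j$ be the Hermite component of $h$ of degree $j$, and note that $h_0=0$. For $n<\ell/2$ we use $\|Q_nh\|_2\le\|Q_{\ell/2}h\|_2$. For $n>\ell^2$ we use $\|h\|_2\lesssim A$. Together with (11), this gives
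$$\sum_{j\ge1}\frac{\|h_j\|_2^2}j=\int_1^\infty\|Q_nh\|_2^2\,\frac{dn}{n^2}\lesssim A^2\Big(e^{-\ell/32}+\int_0^\infty e^{-\ell^2/(64n)}\frac{dn}{n^2}+\frac1{\ell^2}\Big)\lesssim\frac{A^2}{\ell^2}. \tag{12}$$

**Step 5: Transport.** Consider the marginals of $\mu$ and $\nu$ on the first $N\ge d$ coordinates. Their densities lie in $[1/M,M]$. Their difference is $h(y)+h'(y,z)$, where $h'$ has mean zero in $z$ and $\|h'\|_2\lesssim A$. The field
$$V=\big(\nabla_y(-\mathcal L_y)^{-1}h,\ \nabla_z(-\mathcal L_z)^{-1}h'\big)$$
satisfies the hypothesis of (3). Since $c_i\le1$ for all $i$ and $c_i<\lambda$ for $i>d$, (12) gives
$$\int\|V\|_H^2\,d\gamma\le\sum_{j\ge1}\frac{\|h_j\|_2^2}j+\lambda\|h'\|_2^2\lesssim\frac{A^2}{\ell^2}.$$
The marginals converge to $\mu$ and $\nu$ in $\mathcal W_2$ as $N$ increases to $\dim H$. Hence $\mathcal W_2(\mu,\nu)\lesssim A/\ell$. ∎

## Appendix C. Proof of Theorem 6

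### C.1 A Change of Variables

Let $\tau=1/(e^t-1)$. The rescaled observation $r_t\sigma_t^{-2}X_t$ has the form $\tau X_0+\sqrt\tau\,\xi$. Put $\gamma_\tau=\mathcal N(0,\tau C)$ and, for $x\in U$,
$$E_x(y)=\exp\big(\langle x,y\rangle-\tau|x|^2/2\big),$$
where $\langle x,y\rangle=\sum_i x_iy_i$ converges $\gamma_\tau$-almost surely. Then
$$\int E_{x^1}\cdots E_{x^j}\,d\gamma_\tau=\exp\Big(\tau\sum_{i<i'}\langle x^i,x^{i'}\rangle\Big). \tag{13}$$

By the Cameron–Martin formula, the observation has density $Z_\mu=\int E_x\,\mu(dx)$ with respect to $\gamma_\tau$. The conditional mean of $X_0$ is $m_\mu=Z_\mu^{-1}\int xE_x\,\mu(dx)$. A model $\tilde s$ corresponds to a denoiser $\tilde m$ in the same way as $s_\mu$ corresponds to $m_\mu$. Since $|d\tau/dt|=r_t^2\sigma_t^{-4}$,
$$\mathrm{Loss}_\mu(\tilde s)=\int_{\tau_T}^\infty\!\int\|m_\mu-\tilde m\|_K^2\,Z_\mu\,d\gamma_\tau\,d\tau,\qquad \tau_T=\frac1{e^T-1}<1. \tag{14}$$

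### C.2 The Lower Bounds

We identify $\mathbb R^d$ with the span of $u_1,\dots,u_d$. Fix $k=\lceil100\ell\rceil$.

**Lemma 7.** *Let $\rho_\pm$ be probability measures on the ball of radius $1/2$ in $\mathbb R^d$, with equal moments up to degree $k$. Then $\mathcal E(\varepsilon,\mathcal B)\ge\frac12\mathcal W_2(\rho_+,\rho_-)$.*

**Proof.** Since $\kappa=0$, there are unit vectors of $U$ whose $K$-norms tend to zero. Each of their coordinates then tends to zero. Removing the first $d$ coordinates and normalizing, we find a unit vector $v\perp\mathbb R^d$ with $k\|v\|_K^2\le e^{-k/32}$.

Let $\mu_\pm\in\mathcal B$ be $\rho_\pm$ shifted by $\pm v/2$. Projection onto $\mathbb R^d$ shows that $\mathcal W_2(\mu_+,\mu_-)\ge\mathcal W_2(\rho_+,\rho_-)$. We also have
$$Z_{\mu_\pm}=Z_{\rho_\pm}E_{\pm v/2},\qquad m_{\mu_\pm}=m_{\rho_\pm}\pm v/2 .$$
Let $\tilde m$ be the exact denoiser of $(\mu_++\mu_-)/2$. Then
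$$\tilde m-m_{\mu_+}=\pi\,(m_{\mu_-}-m_{\mu_+}),\qquad \pi=\frac{Z_{\mu_-}}{Z_{\mu_+}+Z_{\mu_-}}.$$
We bound the loss for $\mu_+$. The bound for $\mu_-$ is symmetric.

*Low noise.* We have $|m_{\mu_-}-m_{\mu_+}|^2\le2$ and $E_{v/2}E_{-v/2}=e^{-\tau/4}$. Hence
$$\int\pi^2Z_{\mu_+}\,d\gamma_\tau\le\frac12\int\sqrt{Z_{\mu_+}Z_{\mu_-}}\,d\gamma_\tau\le\frac12e^{-\tau/8}.$$
The range $\tau\ge k/4$ therefore contributes at most $8e^{-k/32}$ to (14).

*High noise.* Let $\varrho=\rho_+-\rho_-$, $Z=\int E_x\,\varrho(dx)$ and $N=\int xE_x\,\varrho(dx)$. By (13),
$$\int Z^2d\gamma_\tau=\iint e^{\tau\langle x,x'\rangle}d\varrho\,d\varrho,\qquad\int|N|^2d\gamma_\tau=\iint\langle x,x'\rangle e^{\tau\langle x,x'\rangle}d\varrho\,d\varrho .$$
The powers $\langle x,x'\rangle^j$ with $j\le k$ integrate to zero. Both expressions are thus at most $4\sum_{j\ge k}\tau^j/j!\le4e^{2\tau}2^{-k}$.

Since $Z_{\rho_+}(m_{\rho_+}-m_{\rho_-})=N-Zm_{\rho_-}$ and $|m_{\rho_+}-m_{\rho_-}|\le1$,
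$$\int|m_{\rho_+}-m_{\rho_-}|^2Z_{\rho_+}\,d\gamma_\tau\le\int(|N|+|Z|)\,d\gamma_\tau\le4e^\tau2^{-k/2}.$$
The range $\tau\le k/4$ therefore contributes at most $8e^{k/4}2^{-k/2}+\frac k2\|v\|_K^2\le9e^{-k/32}$.

The total loss is at most $17e^{-k/32}\le e^{2-2\ell}=\varepsilon^2$. Lemma 2 completes the proof. ∎

**Lemma 8.**

*(a) For integers $1\le d\le m$, there are two finitely supported probability measures on the unit ball of $\mathbb R^d$ with equal moments up to degree $m$, whose supports are at Euclidean distance at least $d/(6m)$.*

*(b) For $J\ge1$, there are two probability measures on $\{0,1\}^J$ with equal marginals on every set of at most $J/10$ coordinates, whose supports are at Hamming distance greater than $J/10$.*

**Proof.** Suppose a finite set has more points than the dimension of a space of functions containing the constants. Then a nonzero signed measure on the set annihilates that space. Its normalized positive and negative parts have disjoint supports and agree on the space.

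For (a), polynomials of degree at most $m$ have dimension $\binom{m+d}d\le(2em/d)^d<(6m/d)^d$. By comparing volumes, a maximal $d/(6m)$-separated subset of the ball has at least $(6m/d)^d$ points.

For (b), multilinear polynomials of degree at most $J/10$ have dimension $V=\sum_{i\le J/10}\binom Ji\le2^{0.47J}$. A maximal set with pairwise distances greater than $J/10$ has at least $2^J/V>V$ points. ∎

**The lower bound in (6).** For $d\le\ell$, apply Lemma 8(a) with $m=k$ and rescale by $1/2$. The supports are then at $H$-distance at least $d\sqrt{c_d}/(12k)$, and Lemma 7 applies. The choices $d=\lfloor\ell\rfloor$ and $d=1$ give the stated lower bounds for $\beta<1$ and $\beta>1$.

**The critical case $\beta=1$.** Let $J=\lfloor\frac12\log_2k\rfloor$ and $m=\lceil10k/J\rceil$. For $0\le j<J$, consider the block of coordinates $2^j\le i<2^{j+1}$, whose size $2^j$ is at most $m$.

Lemma 8(a) gives measures $\rho_{j,0},\rho_{j,1}$ on the ball of radius $1/(2\sqrt J)$ in this block, with equal moments up to degree $m$. The $H$-distance between their supports is at least
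$$\frac1{2\sqrt J}\cdot\frac{2^j}{6m}\sqrt{c_{2^{j+1}}}\gtrsim\frac{\sqrt J}k .$$
Take $\pi_\pm$ from Lemma 8(b) and set
$$\rho_\pm=\int\bigotimes_{j<J}\rho_{j,w_j}\ \pi_\pm(dw).$$
These measures live on the ball of radius $1/2$.

A monomial of degree at most $k$ has degree greater than $m$ in at most $k/m\le J/10$ blocks. Its expectation given $w$ therefore depends on at most $J/10$ bits. Hence $\rho_+$ and $\rho_-$ have equal moments up to degree $k$.

Any two points of their respective supports come from words that differ in more than $J/10$ blocks. Their $H$-distance is thus $\gtrsim\sqrt J\cdot\sqrt J/k\asymp\log(e\ell)/\ell$. Apply Lemma 7. ∎

### C.3 The Upper Bound

**Lemma 9.** *There is an absolute $\vartheta\in(0,1)$ with the following property. Let $G$ be holomorphic with $|G|\le B$ on $\{|\zeta|<4\}$, and let $\int_1^2|G|\le B\delta$ with $\delta\le1$. Then $|G|\le5B\delta^\vartheta$ on $\{|\zeta|\le2\}$.*

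**Proof.** The primitive $\int_1^\zeta G$ is bounded by $5B$ on the disc and by $B\delta$ on $[1,2]$. The harmonic measure of this segment has a positive lower bound $\vartheta$ on $\{|\zeta|\le3\}$. Apply the two-constants theorem and then Cauchy's estimate. ∎

Let $\mu,\nu\in\mathcal B$ be $\varepsilon$-confusable. Since $\mathcal W_2(\mu,\nu)\le2$, we may assume that $\ell$ is large. For an absolute constant $a_0\in(0,1)$ chosen below, put
$$n=\lfloor a_0\ell\rfloor,\qquad d=\min\big(n,\#\{i:c_i\ge\varepsilon\}\big),\qquad S=\sum_{i\le n}\sqrt{c_i}\ge1 .$$

**Step 1: An entire function controlled by the loss.** Fix a unit vector $w\in\mathbb R^d$. For $x\in U$ we have $\langle w,x\rangle^2\le\|x\|_K^2/\varepsilon$. By (14) and the triangle inequality,
$$\int_1^\infty R(\tau)\,d\tau\le4\varepsilon,\qquad R(\tau)=\int\langle w,m_\mu-m_\nu\rangle^2\min(Z_\mu,Z_\nu)\,d\gamma_\tau .$$
For complex $a$ and $\tau$, define
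$$\Psi(a,\tau)=\iint\langle w,x-x'\rangle\exp\big(a\langle w,x+x'\rangle+\tau\langle x,x'\rangle\big)\,\mu(dx)\,\nu(dx').$$
This function is entire, and $|\Psi|\le2e^{2|a|+|\tau|}$. For real $a$ and $\tau>0$, (13) gives
$$\Psi(a,\tau)=\int\langle w,m_\mu-m_\nu\rangle\,Z_\mu Z_\nu\,E_{aw/\tau}\,d\gamma_\tau .$$
If $|a|\le\tau$, Cauchy–Schwarz and (13), with five vectors from the unit ball, yield
$$|\Psi(a,\tau)|^2\le R(\tau)\int Z_\mu Z_\nu(Z_\mu+Z_\nu)E_{aw/\tau}^2\,d\gamma_\tau\le2e^{10\tau}R(\tau).$$
Therefore $\int_n^{2n}|\Psi(a,\tau)|^2\,d\tau\le8e^{20n}\varepsilon$ for all $a\in[-n,n]$.

**Step 2: Two continuations.** Apply Lemma 9 to $\zeta\mapsto\Psi(a,n\zeta)$, with $B=3e^{10n}$ and $\delta=\sqrt\varepsilon$. This gives
$$|\Psi(a,0)|\le15e^{10n}\varepsilon^{\vartheta/2}\qquad\text{for }a\in[-n,n].$$

Let $\Lambda_\mu(a)=\int e^{a\langle w,x\rangle}\mu(dx)$, and define $\Lambda_\nu$ likewise. Then $(\Lambda_\mu/\Lambda_\nu)'=\Psi(\cdot,0)/\Lambda_\nu^2$. Both transforms equal $1$ at $0$ and lie in $[e^{-n},e^n]$ on $[-n,n]$. Integrating, we get
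$$|\Lambda_\mu-\Lambda_\nu|\le15e^{14n}\varepsilon^{\vartheta/2}\qquad\text{on }[-n,n].$$

Now apply Lemma 9 to $\zeta\mapsto(\Lambda_\mu-\Lambda_\nu)(n\zeta/2)$, with $B=15e^{14n}$, and evaluate at imaginary $\zeta$. Let $\mu_d,\nu_d$ be the marginals on $\mathbb R^d$. Since $w$ was arbitrary, their characteristic functions differ by at most
$$\delta_0=75e^{14n}\varepsilon^{\vartheta^2/2}$$
on the Euclidean ball of radius $n$.

**Step 3: Smoothing.** Fix a Schwartz probability density whose characteristic function is supported in $[-1,1]$. One example is the normalized squared modulus of the Fourier transform of a smooth bump on $[-1/2,1/2]$. Let $\eta_1,\dots,\eta_n$ be independent with this density, and put
$$b_i^2=\frac{n^2}2\Big(\frac{\sqrt{c_i}}S+\frac1n\Big),\qquad N=\sum_{i\le d}\frac{\eta_i}{b_i}\,u_i .$$
Since $\sum_{i\le d}b_i^2\le n^2$, the characteristic function of $N$ vanishes outside the ball of radius $n$. Moreover,
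$$\mathbb E\|N\|_H^2\lesssim\frac{S^2}{n^2},\qquad|N|^2\le\frac2n\sum_{i\le n}\eta_i^2 .$$
In particular $\mathbb E|N|^4\lesssim1$. Let $R_0=1+(2\,\mathbb E\eta_1^2+2)^{1/2}$. The eighth centred moment of $\sum_{i\le n}\eta_i^2$ is $O(n^4)$, so $\mathbb P(|N|>R_0-1)\lesssim n^{-4}$.

Let $p,p'$ be the Lebesgue densities of $\mu_d,\nu_d$ convolved with the law of $N$. A ball $B_r\subset\mathbb R^d$ has volume at most $(2\pi er^2/d)^{d/2}$. Fourier inversion gives
$$\int_{B_{R_0}}|p-p'|\le\frac{\delta_0\operatorname{vol}(B_n)\operatorname{vol}(B_{R_0})}{(2\pi)^d}\le\delta_0\Big(\frac{enR_0}d\Big)^d\le\delta_0e^{R_0n}.$$
Choose $a_0=\vartheta^2/(4(14+R_0))$. The right side is then $O(\varepsilon^{\vartheta^2/4})$. Adding the mass outside $B_{R_0}$, we obtain $\int|p-p'|\lesssim n^{-4}$.

**Step 4: Conclusion.** A maximal coupling $(V,V')$ of $p$ and $p'$ satisfies
$$\mathbb E\|V-V'\|_H^2\le\big(\mathbb E|V-V'|^4\big)^{1/2}\,\mathbb P(V\ne V')^{1/2}\lesssim n^{-2}.$$
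Removing the smoothing costs $O(S/n)$ in $\mathcal W_2$. Restoring the coordinates beyond $d$ costs at most $2\sqrt{c_{d+1}}\le2\max(S/n,\sqrt\varepsilon)$. Hence
$$\mathcal W_2(\mu,\nu)\lesssim\frac Sn\lesssim\frac1\ell\sum_{i\le\ell}\sqrt{c_i}.$$
Lemma 2 gives the upper bound in (6). Evaluating the sum for $c_i\asymp i^{-2\beta}$ completes the proof of Theorem 6. ∎

## References

- L. Ahlfors. *Conformal Invariants*. McGraw-Hill, 1973.
- L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
- V. Bogachev. *Gaussian Measures*. AMS, 1998.
- A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.
- A. Dennehy, R. Muthukumar, R. Willett and N. Chandramoorthy. Diffusion models recover accurate mixture weights despite score function insensitivity. arXiv:2607.15485, 2026.
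- G. Giapitzakis, A. Moitra, A. Risteski and D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617, 2026.
- G. Greco. A Malliavin-Gamma calculus approach to score based diffusion generative models for random fields. arXiv:2505.13189, 2025.
- P. Hagemann, S. Mildenberger, L. Ruthotto, G. Steidl and N. T. Yang. Multilevel diffusion: infinite dimensional score-based diffusion models for image generation. arXiv:2303.04772, 2023.
- F. John. Continuous dependence on data for solutions of partial differential equations with a prescribed bound. *Comm. Pure Appl. Math.* 13, 1960.
- F. Koehler, A. Heckett and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.
- W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.* 45, 2017.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.
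- N. Mandache. Exponential instability in an inverse problem for the Schrödinger equation. *Inverse Problems* 17, 2001.
- J. Massey. Minimal codewords and secret sharing. *6th Joint Swedish–Russian Workshop on Information Theory*, 1993.
- D. Newman and H. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*. Birkhäuser, 1964.
- R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV* 24, 2018.
- J. Pidstrigach, Y. Marzouk, S. Reich and S. Wang. Infinite-dimensional diffusion models. *JMLR* 25, 2024. arXiv:2302.10130.
- T. Pieper-Sethmacher and D. Paulin. Infinite-dimensional generative diffusions via Doob's h-transform. arXiv:2602.06621, 2026.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- *Score accuracy and the query complexity of diffusion sampling*. arXiv:2612.27482, 2026.
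- P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation* 23, 2011.
- L. K. Wenliang and H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.
- Y. Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757, 2026.
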